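# A SHORT PROOF OF THE REGRET BOUND FOR ONLINE REGULARIZED ENSEMBLE FORECASTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online Regularized Ensemble Forecasting (REF) combines expert forecasts by penalizing their current dispersion while shrinking the weights toward a historical prior and toward the previous decision. Its expected average regret over $T$ periods is known to be $O(1/\sqrt T)$ for three transformations of the dispersion. In this paper, we give a self-contained proof of this theorem in about one page, under the original assumptions. Adding two first-order conditions shows that the weights stay near the projected prior, and a single pathwise inequality then bounds the regret from both sides. The argument needs no exponential concentration inequality and no logarithmic moment estimate. It also bounds the expected absolute regret and applies to local minimizers of the policy objective.

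## 1 INTRODUCTION

Weighted averages of expert forecasts have been a standard prediction tool since Bates & Granger (1969). The REF method of Su et al. (2026) chooses the weights from two sources, the disagreement among the current forecasts and the experts' track records. Recently, Anonymous (2026) introduced a sequential version, *online REF*, and proved that its expected average regret against the best fixed convex combination is $O(1/\sqrt T)$.

The proof in Appendix C of that paper is the only one we know. It rests on three lemmas. The first bounds a logarithmic moment of the smallest deviation from the consensus by a tail integral. The second compares objective values for each transformation, which for the logarithm leads to a quadratic inequality. The third controls the hindsight comparator through Hoeffding's lemma and a log-sum-exp bound. An expansion of the conditional risk then gives the upper bound on the expected regret, and a further argument gives the lower bound.

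In this paper, we replace the comparison of objective values by a first-order condition, so that the transformation enters only through its derivative. The logarithm is handled by discarding one event of probability $O(1/\sqrt T)$. We then bound the absolute regret on every sample path, which leaves only a variance to compute. The result is a proof of the full theorem with one short lemma, and its conclusion is slightly stronger than the original.

The individual ingredients are known. From Anonymous (2026) we keep the projected and population prior weights as comparison points, the Lipschitz bound on the loss, the martingale of centered error products, and the conditioning argument showing that a forecast is rarely close to the consensus. Bounding the displacement of a regularized minimizer by a Lipschitz constant divided by the penalty is standard for implicit online updates (Kulis & Bartlett 2010, Saha et al. 2012). Its first-order form reflects the fact that stationary points are fixed points of the projected gradient map (Beck 2014, Chapter 9). The comparison of empirical and population quadratic risks through a matrix norm appears, for example, in Fan et al. (2008, Theorem 1). Our contribution is the shorter route through these ideas, and everything we need from them is proved below.

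## 2 ONLINE REF

In period $t=1,\dots,T$, a decision maker sees forecasts $\widehat y_t^{(1)},\dots,\widehat y_t^{(N)}$ of an outcome $y_t$ and picks weights in the simplex $\Delta_N=\{\boldsymbol w\in\mathbb R^N: w_i\ge0,\ \sum_i w_i=1\}$. Denote the forecast errors and the deviations from the consensus by

$$
e_{t,i}=\widehat y_t^{(i)}-y_t,\qquad d_{t,i}=\widehat y_t^{(i)}-\frac1N\sum_{j=1}^N\widehat y_t^{(j)} .
$$

The squared loss and the dispersion of $\boldsymbol w\in\Delta_N$ are

$$
\ell_t(\boldsymbol w)=(\boldsymbol w^\top\boldsymbol e_t)^2,\qquad V_t(\boldsymbol w)=\sum_{i=1}^N w_i^2d_{t,i}^2 .
$$

Starting from $\hat{\boldsymbol w}_0\in\Delta_N$, online REF selects

$$
\hat{\boldsymbol w}_t\in\arg\min_{\boldsymbol w\in\Delta_N}\Big\{f\big(V_t(\boldsymbol w)\big)+\lambda\|\boldsymbol w-\boldsymbol s_t\|_2^2+\kappa\|\boldsymbol w-\hat{\boldsymbol w}_{t-1}\|_2^2\Big\}, \tag{1}
$$

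where $f(z)$ is $z$, $\log(\sigma_t^2+z)$, or $\log z$, with $\log0=-\infty$. The prior weights $\boldsymbol s_t$ and the parameter $\sigma_t^2$ are computed from the past. The entries of $\boldsymbol s_t$ sum to one but may be negative, and $\widetilde{\boldsymbol s}_t$ denotes the Euclidean projection of $\boldsymbol s_t$ onto $\Delta_N$.

## 3 THEORETICAL PROPERTY

We measure the policy by its regret

$$
\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(\hat{\boldsymbol w}_t)-\min_{\boldsymbol u\in\Delta_N}\sum_{t=1}^T\ell_t(\boldsymbol u).
$$

Because the weights vary over time, the regret can have either sign. Assumptions 1–4 are those of Anonymous (2026) and are restated in Appendix A.

**Theorem 1.** *Let Assumptions 1–4 hold. For each of the three transformations $f$, we have $\mathbb E|\mathrm{Reg}_T|=O(\sqrt T)$. In particular,*

$$
\left|\,\mathbb E\left[\frac1T\sum_{t=1}^T\ell_t(\hat{\boldsymbol w}_t)-\min_{\boldsymbol u\in\Delta_N}\frac1T\sum_{t=1}^T\ell_t(\boldsymbol u)\right]\right|=O\left(\frac1{\sqrt T}\right). \tag{2}
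$$

*Both bounds remain true if each $\hat{\boldsymbol w}_t$ is only a local minimizer on $\Delta_N$ of the objective in* (1).

Equation (2) is Theorem 1 of Anonymous (2026), including its lower bound. The extension to local minimizers is useful because the two logarithmic objectives need not be convex. The proof is in Appendix B.

**Remark 1.** *For $f(z)=\log z$, the proof discards an event on which some forecast is very close to the consensus. Some control of this event is necessary. Let $y_t=0$, and let three experts forecast $0$, $\pm1$, and $\pm2$, with fair signs independent across experts and periods. Take $\boldsymbol s_t=(1,0,0)$, which has zero loss. With tuning as in Assumption 3, every assumption holds except the density bound. Whenever the two signs agree, $V_t$ vanishes only at $(0,1,0)$, so the global minimizer in* (1) *incurs loss $1$. Hence $\mathbb E\,\mathrm{Reg}_T\ge T/2$.*

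## 4 DISCUSSION

The proof shows where the guarantee comes from. The prescribed growth of $\lambda$ keeps the policy within expected distance $O(1/\sqrt T)$ of the projected prior, and the prior converges by assumption. The dispersion and stabilization terms matter only through the size of their gradient.

Using a variance in place of exponential moments has one cost. Our bound for the hindsight comparator is of order $N\sqrt T$, whereas Lemma 3 of Anonymous (2026) gives $\sqrt{T\log N}$. This does not affect the theorem, in which $N$ is fixed, and other terms of the original regret bound already grow polynomially in $N$.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendices A and B contain everything needed to check Theorem 1.

## APPENDIX

Appendix A lists the hypotheses, and Appendix B proves the lemma and the theorem.

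## A TECHNICAL ASSUMPTIONS

Fix $N\ge2$. Let $\mathcal F_t$ be generated by the initial history together with all forecasts and outcomes up to period $t$. The quantities $\boldsymbol s_t$, $\sigma_t^2$, and $\hat{\boldsymbol w}_{t-1}$ are $\mathcal F_{t-1}$-measurable. The tuning parameters $\lambda=\lambda_T>0$ and $\kappa=\kappa_T\ge0$ are deterministic. No constant below, including those implicit in $O(\cdot)$, depends on $t$, $T$, or the sample point.

**Assumption 1.** *Given $\mathcal F_{t-1}$, the $N$ forecasts of period $t$ are independent, with a common mean and finite second moments. In addition:*

*(i) if $f(z)=z$, nothing more is required;*

*(ii) if $f(z)=\log(\sigma_t^2+z)$, then $\sigma_t^2\ge\underline\sigma^2$ almost surely for a constant $\underline\sigma^2>0$;*

*(iii) if $f(z)=\log z$, then each forecast has a conditional density given $\mathcal F_{t-1}$ that is bounded by a constant $\bar g$.*

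**Assumption 2.** *There are a constant $H$ and a fixed deterministic matrix $\boldsymbol M$ such that, for every $t$, almost surely, (i) $\max_i|e_{t,i}|\le H$ and (ii) $\mathbb E[\boldsymbol e_t\boldsymbol e_t^\top\mid\mathcal F_{t-1}]=\boldsymbol M$.*

**Assumption 3.** *The sequence $\kappa_T$ is bounded. If $f(z)=\log z$, then $\lambda_T\asymp T$. Otherwise, $\lambda_T\asymp\sqrt T$.*

**Assumption 4.** *For a fixed minimizer $\boldsymbol s^\star$ of $\boldsymbol u^\top\boldsymbol M\boldsymbol u$ over $\Delta_N$ and a constant $C_1$, we have $\mathbb E\|\widetilde{\boldsymbol s}_t-\boldsymbol s^\star\|_2^2\le C_1/t$ for $1\le t\le T$.*

## B PROOF OF THEOREM 1

We use two immediate bounds. Points of $\Delta_N$ have norm at most $1$, so they are at most $2$ apart. The forecasts and their mean lie in $[y_t-H,y_t+H]$, so $|d_{t,i}|\le2H$.

**Lemma 1.** *Under Assumptions 1–3, if $\hat{\boldsymbol w}_t$ is a local minimizer in* (1)*, then $\mathbb E\|\hat{\boldsymbol w}_t-\widetilde{\boldsymbol s}_t\|_2=O(1/\sqrt T)$.*

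*Proof.* Write the objective in (1) as $h(\boldsymbol w)+\lambda\|\boldsymbol w-\boldsymbol s_t\|_2^2$. Since $\|\nabla V_t\|_2^2=4\sum_iw_i^2d_{t,i}^4\le16H^2V_t$, the chain rule gives

$$
\|\nabla h\|_2\le4H\sqrt{V_t}\,f'(V_t)+4\kappa \tag{3}
$$

at every point of $\Delta_N$ where $h$ is finite. We claim that, outside an event $B$ of probability $O(1/\sqrt T)$, the function $h$ is finite and $\|\nabla h\|_2=O(\lambda/\sqrt T)$ throughout $\Delta_N$.

For $f(z)=z$ or $\log(\sigma_t^2+z)$, take $B=\emptyset$. The right side of (3) is $O(1)=O(\lambda/\sqrt T)$, because $V_t\le4H^2$ and $f'\le\max\{1,\underline\sigma^{-2}\}$.

For $f(z)=\log z$, take $B=\{\min_i|d_{t,i}|\le1/\sqrt T\}$. Given $\mathcal F_{t-1}$ and the other current forecasts, $d_{t,i}$ equals $(1-1/N)\widehat y_t^{(i)}$ plus a constant, so by Assumption 1 its density is at most $2\bar g$. A union bound gives $\Pr(B)\le4N\bar g/\sqrt T$. Outside $B$ we have $\sqrt{V_t(\boldsymbol w)}\ge1/(N\sqrt T)$, because some $w_i\ge1/N$. The right side of (3) is then at most $4HN\sqrt T+4\kappa=O(\lambda/\sqrt T)$. This proves the claim.

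At a local minimum over a convex set, the derivative toward any other point of the set is nonnegative. Outside $B$, apply this to $\hat{\boldsymbol w}_t$, and also to $\widetilde{\boldsymbol s}_t$, which minimizes $\lambda\|\boldsymbol w-\boldsymbol s_t\|_2^2$ over $\Delta_N$:

$$
\big\{\nabla h(\hat{\boldsymbol w}_t)+2\lambda(\hat{\boldsymbol w}_t-\boldsymbol s_t)\big\}^\top(\widetilde{\boldsymbol s}_t-\hat{\boldsymbol w}_t)\ge0,
\qquad
2\lambda(\widetilde{\boldsymbol s}_t-\boldsymbol s_t)^\top(\hat{\boldsymbol w}_t-\widetilde{\boldsymbol s}_t)\ge0 .
$$

Adding the two inequalities cancels $\boldsymbol s_t$ and leaves $2\lambda\|\hat{\boldsymbol w}_t-\widetilde{\boldsymbol s}_t\|_2^2\le\nabla h(\hat{\boldsymbol w}_t)^\top(\widetilde{\boldsymbol s}_t-\hat{\boldsymbol w}_t)$. By Cauchy–Schwarz,

$$
\|\hat{\boldsymbol w}_t-\widetilde{\boldsymbol s}_t\|_2\le\frac{\|\nabla h(\hat{\boldsymbol w}_t)\|_2}{2\lambda}=O(1/\sqrt T)\qquad\text{outside }B.
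$$

The event $B$ adds at most $2\Pr(B)=O(1/\sqrt T)$ to the expectation. □

*Proof of Theorem 1.* Let $\boldsymbol S=\sum_{t=1}^T(\boldsymbol e_t\boldsymbol e_t^\top-\boldsymbol M)$, and let $\|\boldsymbol S\|_F$ be its Frobenius norm. For every $\boldsymbol u\in\Delta_N$,

$$
\sum_{t=1}^T\ell_t(\boldsymbol u)=T\boldsymbol u^\top\boldsymbol M\boldsymbol u+\boldsymbol u^\top\boldsymbol S\boldsymbol u,\qquad|\boldsymbol u^\top\boldsymbol S\boldsymbol u|\le\|\boldsymbol S\|_F .
$$

Since $\boldsymbol s^\star$ minimizes $\boldsymbol u^\top\boldsymbol M\boldsymbol u$, its cumulative loss is within $2\|\boldsymbol S\|_F$ of $\min_{\boldsymbol u\in\Delta_N}\sum_t\ell_t(\boldsymbol u)$. Moreover,

$$
|\ell_t(\hat{\boldsymbol w}_t)-\ell_t(\boldsymbol s^\star)|=|\boldsymbol e_t^\top(\hat{\boldsymbol w}_t+\boldsymbol s^\star)|\,|\boldsymbol e_t^\top(\hat{\boldsymbol w}_t-\boldsymbol s^\star)|\le2H^2\sqrt N\,\|\hat{\boldsymbol w}_t-\boldsymbol s^\star\|_2 .
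$$

Therefore, almost surely,

$$
|\mathrm{Reg}_T|\le2H^2\sqrt N\sum_{t=1}^T\|\hat{\boldsymbol w}_t-\boldsymbol s^\star\|_2+2\|\boldsymbol S\|_F . \tag{4}
$$

By Lemma 1, Assumption 4, and Jensen's inequality, $\mathbb E\|\hat{\boldsymbol w}_t-\boldsymbol s^\star\|_2\le O(1/\sqrt T)+\sqrt{C_1/t}$. These bounds sum to $O(\sqrt T)$. By Assumption 2(ii), each entry of $\boldsymbol S$ is a sum of martingale differences, which are centered and uncorrelated. Hence

$$
\big(\mathbb E\|\boldsymbol S\|_F\big)^2\le\mathbb E\|\boldsymbol S\|_F^2=\sum_{i,j=1}^N\sum_{t=1}^T\mathrm{Var}(e_{t,i}e_{t,j})\le N^2H^4T .
$$

Taking expectations in (4) gives $\mathbb E|\mathrm{Reg}_T|=O(\sqrt T)$. Since $|\mathbb E\,\mathrm{Reg}_T|\le\mathbb E|\mathrm{Reg}_T|$, this implies (2). □
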